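# A DEPTH-INDEPENDENT SEPARATION BOUND FOR EQUI-WIDTH POLYNOMIAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic polynomial network of constant width is determined by its function, up to neuron rescaling and permutation. We study how far this survives errors in the function. Consider an equi-width network with bounded activation degrees, all at least two, and independent random weight matrices of bounded condition number, for example Haar unitary matrices. With high probability, the output direction at all complex inputs, known within a small uniform error $\varepsilon$, determines the weights within $O(\varepsilon)$ up to symmetry. The constants do not depend on the depth, and the error in a layer decreases exponentially with its distance from the output. The main step is a stable form of power-span rigidity that is uniform in the degree of the forms. An example shows that the estimate fails for real inputs and for absolute error.

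## 1. Introduction

A homogeneous polynomial network alternates linear maps with coordinate-wise powers. Rescaling or permuting hidden neurons, with compensation in the next layer, leaves its function unchanged [14]. This symmetry is called multihomogeneity. Identifiability asks whether it is the only ambiguity. Stability asks whether networks that are far apart modulo this symmetry compute functions that are far apart.

Finkel, Rodriguez, Wu, and Yahl proved generic identifiability at large activation degree [12]. Usevich, Borsoi, Dérand, and Clausel proved finite identifiability for broad families at low degree [18]. Our starting point is [1, Theorem 1.1]: with constant hidden width $d$, and input and output widths at least $d$, a generic fiber is a single orbit whenever all degrees are at least two. Recent work treats generic polynomial activations [8, 15] and residual networks [9]. These results concern exact equality of functions.

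Inverse stability fails for neural networks in general [17]. Positive results include robust uniqueness of tensor decompositions [4], estimates for shallow ReLU networks [3] and structured linear networks [16], and stable sampling of tanh networks [13]. We know of no earlier inverse estimate for deep polynomial networks that is uniform in the depth. The induction in [1] meets two obstacles here. Its rigidity statement is applied to forms of exponentially growing degree, and a layer-by-layer estimate loses a constant factor at each step.

We overcome both for the architecture $(d,\dots,d)$ over $\mathbb C$. For homogeneous maps $f,g:\mathbb C^d\to\mathbb C^d$ vanishing only at the origin, put

$$\Delta(f,g):=\sup_{x\ne0}\delta(f(x),g(x)),\qquad \delta(u,v):=\frac{|u\wedge v|}{|u|\,|v|}.$$

Thus $\Delta$ is the largest sine of the angle between the two output lines. It applies both to invertible matrices and to the functions $p_W$ of networks $W=(W_1,\dots,W_L)$ with invertible weights. For activation degrees $r_1,\dots,r_{L-1}$, set $E_\ell:=r_\ell\cdots r_{L-1}\ge2^{L-\ell}$ and

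$$\operatorname{dist}_\alpha(W,W'):=\inf_{W''}\ \max_{1\le\ell\le L}E_\ell^{\alpha}\,\Delta(W_\ell,W''_\ell),$$

where $W''$ ranges over the multihomogeneity orbit of $W'$.

**Theorem 1.1** (Separation bound). *Fix $d,R\ge2$, $0<\alpha<1/2$, and $\beta>0$. Let $\nu$ be Haar measure on $U(d)$, or a probability measure with bounded density and compact support in $GL_d(\mathbb R)$ or $GL_d(\mathbb C)$. There is $c>0$ with the following property. Let $L\ge2$, let $2\le r_1,\dots,r_{L-1}\le R$, and draw $W_1,\dots,W_L$ independently from $\nu$. With probability at least $1-\beta$, every $W'\in GL_d(\mathbb C)^L$ satisfies*

$$\Delta(p_W,p_{W'})\ \ge\ c\,\min\{1,\operatorname{dist}_\alpha(W,W')\}.$$

Thus an error $\varepsilon<c$ determines layer $\ell$ to accuracy $c^{-1}\varepsilon\,2^{-\alpha(L-\ell)}$. One fixed accuracy suffices at every depth, and it determines a number of digits of the first layer proportional to the depth. The competitor $W'$ need not be near $W$ or well conditioned. Theorem 4.3 gives a deterministic version.

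The geometric input replaces power-span rigidity [1, Theorem 1.2]. A *regular map* is a $d$-tuple of forms of equal positive degree in $d$ variables with no common zero except the origin. Write $\sigma_r$ for the coordinate-wise $r$th power. A *window* consists of matrices $V_1,\dots,V_s\in GL_d(\mathbb C)$ and degrees $2\le\rho_0,\dots,\rho_s\le R$. It defines regular maps

$$\Psi:=\sigma_{\rho_1}V_2\sigma_{\rho_2}\cdots V_s\sigma_{\rho_s},\qquad \Xi:=V_1\Psi,\qquad \Phi:=\sigma_{\rho_0}\Xi, \tag{1}$$

where juxtaposition denotes composition. A *monomial matrix* is a permutation matrix times an invertible diagonal matrix.

**Theorem 1.2** (Stable power-span rigidity). *For $d,R\ge2$ there are an integer $s$, a constant $C_0$, and a semialgebraic function $\gamma$ from windows to $[0,1]$ with the following properties. For each choice of degrees, $\gamma$ is positive on a nonempty Zariski-open set. Let $z=\Xi q$ and $z'=V'\sigma_{\rho_1}q'$ have the same degree, where $q,q'$ are arbitrary regular maps and $V'$ is invertible. If $0<\varepsilon\le\gamma$ and*

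$$\Delta(A\sigma_{\rho_0}z',\sigma_{\rho_0}z)\le\varepsilon$$

*for some invertible $A$, then $\Delta(Mz',z)\le C_0\varepsilon$ for some monomial matrix $M$.*

The threshold depends only on the last few layers, however complicated $q$ is. Our third result shows that the way the error is measured matters.

**Theorem 1.3** (Invisible layers). *For $d,R\ge2$ there is a closed ball $K\subset GL_d(\mathbb R)$ of positive radius with the following property. Let $L\ge8$ and $2\le r_\ell\le R$, and let $W,W'\in K^L$ share their first $\lceil L/2\rceil$ matrices. There is a nonzero multiple $Q$ of a real orthogonal matrix such that*

$$\sup_{x\in\mathbb C^d,\,|x|=1}|Qp_{W'}(x)-p_W(x)|\le2^{-L}\sup_{x\in\mathbb C^d,\,|x|=1}|p_W(x)|.$$

*If $r_1$ is even, then also $|Qp_{W'}(x)-p_W(x)|\le2^{-L}|p_W(x)|$ for every $x\in\mathbb R^d$.*

The uniform measure on $K$ is allowed in Theorem 1.1. Hence the same random networks are stably identifiable from complex output directions, while half of their layers are almost invisible in these other senses.

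Several tools are borrowed. Counting unramified sheets over discs goes back to Ahlfors [2]. The version for projective space, and the area estimate behind the exponent $1/2$, follow Briend and Duval [6, 7]. Lemma 3.5 is a quantitative form of the tangent computation in [1, Lemma 3.3].

Section 2 introduces good windows. Section 3 proves Theorem 1.2, and Section 4 deduces Theorem 1.1. Section 5 proves Theorem 1.3 and discusses limitations.

## 2. Polynomial networks and good windows

For $W\in GL_d(\mathbb C)^L$, define

$$h_0(x)=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\sigma_{r_\ell}z_\ell,\qquad p_W=z_L.$$

Primes denote the corresponding maps for $W'$. A *replacement at layer $\ell$* changes $z_\ell$ to $Mz_\ell$, with $M$ monomial, and adjusts $W_{\ell+1}$ so that all other preactivations stay the same. These replacements generate the multihomogeneity orbit.

Put $k=d-1$ and $\mathbb P=\mathbb P^k(\mathbb C)$, with the metric $\delta$. Until Section 4, $C$ denotes constants depending only on $d$ and $R$. The maps $\sigma_r$ are $C$-Lipschitz, and a matrix of condition number at most $\kappa$ is $\kappa^2$-Lipschitz. If $\Delta(A,I)$ is small, then a scalar multiple of $A$ is within $C\Delta(A,I)$ of $I$, as one sees by testing on basis vectors and their pairwise sums.

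A regular map $z$ of degree $e$ induces a finite surjection $\mathbb P\to\mathbb P$ with $e^k$ sheets. In particular, $\Delta(fz,gz)=\Delta(f,g)$. Define

$$X_j:=\{x\in\mathbb P:|z_i(x)|\le|z_j(x)|\text{ for all }i\},\qquad T:=X_1\cap\dots\cap X_d.$$

In the coordinates $w_i=z_i/z_j$, these are the preimages of the closed unit polydisc and of its torus. Let $\varphi$ be holomorphic near $X_j$. Its average over the fibers of $z$, counted with multiplicity, is holomorphic, and the fiberwise maximum of $\log|\varphi|$ is plurisubharmonic. Consequently,

$$\sup_{X_j}|\varphi|=\sup_T|\varphi|. \tag{2}$$

Set $m:=2dR^d$, and fix $s$ with $2^s\ge2m$. For a window, let $G$ be the group of diagonal matrices $\zeta$ with $\zeta^{\rho_0}=I$. A *coordinate covector* is a multiple of a standard row vector $\mathbf e_i$.

**Lemma 2.1** (Good windows). *For each choice of degrees, the following hold on a nonempty Zariski-open set of windows.*

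1. *For $\Theta\in\{\Phi,\Psi\}$ and every non-coordinate covector $a$, the form $a\Theta$ has at least $m$ simple zeros on a general line.*
2. *No row of $V_1$ is a coordinate covector.*
3. *For every $i$ and every nonscalar $\zeta\in G$, the form $\mathbf e_iV_1^{-1}\zeta\,\Xi$ defines a smooth hypersurface.*

*Proof.* For $0\le i\le s$, let $Y_{ij}$ be the image of the $j$th coordinate hyperplane under
$$\Phi_i:=\sigma_{\rho_0}V_1\cdots\sigma_{\rho_{i-1}}V_i,\qquad\Phi_0:=I.$$
These irreducible hypersurfaces are generically distinct. Indeed, for $i\ge1$, varying row $j$ of $V_i^{-1}$ moves $Y_{ij}$ off any given hypersurface and fixes every other $Y_{i'j'}$ with $i'\le i$.

Assume they are distinct, and write $\Phi=\Phi_i\,y^{(i)}$. By the chain rule, the Jacobian of $\Phi$ vanishes only where some $y^{(i)}_j$ does. A repeated irreducible factor of $a\Phi$ divides the Jacobian, and hence divides some $y^{(i)}_j$. Taking the image of its zero set gives $Y_{ij}=\{a=0\}$. This determines $(i,j)$, and $i\ge1$ because $a$ is non-coordinate.

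If there is no such pair, $a\Phi$ is squarefree. Otherwise the same argument shows that $a\Phi_i$ is squarefree, so $a\Phi_i(y)=y_jH(y)$ with $y_j\nmid H$. Since $y^{(i)}$ is finite, $H(y^{(i)})$ is coprime to $y_j^{(i)}$. All its factors therefore occur simply in $a\Phi$. Its degree is at least $\frac12\deg\Phi\ge m$. The hypersurfaces attached to $\Psi$ are also distinct, so the same proof applies to $\Psi$. This gives (1).

Condition (2) is clearly generic. For (3), fix $\Psi$. By Bertini's theorem there is a covector $a$, independent of $\mathbf e_i$, with $a\Psi$ smooth. Choose $v$ with $v,v\zeta$ independent, and then $V_1$ with $vV_1=\mathbf e_i$ and $v\zeta V_1=a$. The form in (3) is then $a\Psi$. Smoothness is an open condition, and there are finitely many pairs $(i,\zeta)$. □

We fix these open sets and call their members *good*.

## 3. Stable power-span rigidity

Throughout this section the window is good and $\sigma:=\sigma_{\rho_0}$. A *small* number is a positive number below a positive semialgebraic function of the window and of the numbers chosen earlier. The threshold never depends on $q$ or $z'$.

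These thresholds arise in the same way each time. We isolate a sufficient condition that is semialgebraic in the window and the number in question, and show that it holds for all positive values near zero. By the Tarski–Seidenberg theorem [5], half the supremum of the $t\le1$ for which it holds on $(0,t]$ is a positive semialgebraic function.

A *disc* in a line is a parametrized closed disc $u(t)=u_0+tv$, $|t|\le1$. A *lift* through $q$ is a holomorphic map $\varphi$ to $\mathbb P$ with $q(\varphi(t))=u(t)$.

**Lemma 3.1** (Unramified sheets). *Let $q$ be regular of degree $e$. Among any $m$ disjoint discs in a general line, one has more than $(1-R^{-d})e^k$ lifts through $q$.*

*Proof.* The preimage of a general line is a smooth complete intersection of $k-1$ hypersurfaces of degree $e$. By adjunction and Riemann–Hurwitz, its map to the line has total ramification

$$e^{k-1}\big((k-1)e-d\big)+2e^k=d(e-1)e^{k-1}<de^k.$$

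Enlarge the discs slightly to disjoint open discs. Over one of them the ramification is less than $de^k/m$. A connected cover of a disc with $n\ge2$ sheets has ramification at least $n-1\ge n/2$. Hence fewer than $2de^k/m=R^{-d}e^k$ sheets belong to such components. □

By Rouché's theorem and Cauchy's estimate, we can fix $\theta=\theta(R)>0$ as follows. For $1\le n\le R$, every holomorphic function within $\theta$ of $t^n$ on the unit disc has exactly $n$ zeros and $n-1$ critical points in $|t|<1/2$, counted with multiplicity.

Let $\Theta$ be regular and let $a,c$ be covectors. An *$\varepsilon$-test of order $n$* for $(\Theta,a,c)$ consists of $m$ disjoint discs $u_i$ in one line and constants $\lambda_i\neq0$ such that

$$cy\ne0\quad\text{and}\quad\left|\lambda_i\frac{a'y}{cy}-t^n\right|<\theta \tag{3}$$

whenever $|t|\le1$, $|a'-a|\le\varepsilon$, and $\delta(y,\Theta(u_i(t)))\le\varepsilon$.

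If $a\Theta/c\Theta$ has $m$ zeros of exact order $n$ on a line, at which $c\Theta\neq0$, then tiny discs about them give a test for some $\varepsilon>0$. The existence of an $\varepsilon$-test is a semialgebraic condition. A test survives slight perturbations of $a$, $c$, and the line. Thus one $\varepsilon$ serves a compact family of covectors admitting tests, and the line may always be made general for a given $q$.

**Lemma 3.2** (The last activation). *Given $\varepsilon'>0$, the following holds for small $\varepsilon$. If $q,z'$ are regular and $\Delta(A\sigma z',\Phi q)\le\varepsilon$, then $\Delta(\sigma Mz',\Phi q)\le\varepsilon'$ for some monomial $M$.*

*Proof.* Put $f=A\sigma z'$. For every row $a$ of $A^{-1}$, the form $af$ is a $\rho_0$th power. It suffices to show that these rows, suitably scaled, lie within a small $\eta$ of distinct $\mathbf e_j$.

By Lemma 2.1(1)–(2), each $\Xi_j$ has $m$ simple zeros on a general line. If $c$ is a unit covector with $c_j=0$, then $c\Phi$ is coprime to $\Xi_j$, because $\Phi$ is finite. For small $\eta$, all the triples $(\Phi,\mathbf e_j,c)$ therefore have $\eta$-tests of order $\rho_0$.

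Next take $\varepsilon\le\eta$ so small that every unit covector $a$ at distance at least $\eta/4$ from the coordinate covectors has an $\varepsilon$-test of order one, for some $c$. This is possible by Lemma 2.1(1). Lemma 3.1 lifts one of the test discs. Along the lift $\varphi$, the function $\lambda_i(af/cf)\circ\varphi$ is within $\theta$ of $t$, so it has a simple zero. Thus $af$ is not a $\rho_0$th power. Each row of $A^{-1}$ is consequently within $\eta$ of some $\mathbf e_j$, once its $j$th entry is scaled to one.

Suppose that two rows $a_1,a_2$ have the same $j$. Then $a_1-a_2=\tau c$, with $\tau\ne0$, $|c|=1$, and $c_j=0$. Lift a disc of the test for $(\Phi,\mathbf e_j,c)$. The two functions
$$\psi_n=\lambda_i(a_nf/cf)\circ\varphi,\qquad n=1,2,$$
are within $\theta$ of $t^{\rho_0}$. Their zeros have multiplicity divisible by $\rho_0$, so each has a single zero of order $\rho_0$ in $|t|<1/2$. Their difference is a nonzero constant. The two zeros are therefore distinct, and $\psi_1$ has at least $2(\rho_0-1)$ critical points there. This contradicts the choice of $\theta$. □

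Taking roots introduces a difficulty that is absent for exact equality. Let $z=\Xi q$, let $z'$ be regular of the same degree, and suppose that

$$\Delta(\sigma z',\sigma z)\le\varepsilon\le1/2. \tag{4}$$

The function $\lambda=\langle\sigma z',\sigma z\rangle/|\sigma z|^2$ is continuous and nowhere zero on the simply connected space $\mathbb P$, so it has a continuous logarithm. Put $\widetilde z=\lambda^{-1/\rho_0}z'$. Then $|\sigma\widetilde z-\sigma z|\le2\varepsilon|\sigma z|$. Factoring each coordinate, we find at every point some $\zeta\in G$ with

$$|\widetilde z-\zeta z|\le C\varepsilon^{1/R}|z|. \tag{5}$$

Define
$$O_\tau:=\{u\in\mathbb P:\min_j|\Xi_j(u)|>\tau|\Xi(u)|\}.$$
If $\varepsilon$ is small in terms of $\tau$, then $\zeta$ is unique and locally constant on $q^{-1}(O_\tau)$. We call it the *label*. Different components could carry different labels. The next two lemmas exclude this, up to scalars.

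**Lemma 3.3** (The preceding activation). *Given $\eta>0$, the following holds for small $\varepsilon$. Assume (4), and let $b$ be a unit covector such that $bz'$ is a $\rho_1$th power. Then $b$ is within $\eta$ of a multiple of $\mathbf e_iV_1^{-1}\zeta^{-1}$ for some $i$ and some $\zeta\in G$.*

*Proof.* Let $b$ be a unit covector that is not such a multiple, and choose $j$ with $b,\mathbf e_j$ independent. Every $b\zeta V_1$ is non-coordinate. By Lemma 2.1(1), one general line carries $\varepsilon_1$-tests of order one for all the triples $(\zeta\Xi,b,\mathbf e_j)$, for some $\varepsilon_1>0$.

Choose the boundary circles to avoid the zeros of $\prod_i\Xi_i$, and delete from the line tiny open discs about those zeros. The remainder $\Lambda^\circ$ is connected, contains all the circles, and lies in some $O_\tau$ with $\tau>0$. Take $\varepsilon$ so small that labels are defined over $O_\tau$ and that (5) gives projective error at most $\varepsilon_1$.

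The existence of such a configuration is a semialgebraic condition, and it survives slight perturbations of $b$ and of the line. By compactness, for small $\varepsilon$ a configuration exists for every $b$ that violates the conclusion.

Make the line general for $q$. The number of sheets carrying a given label is constant over $\Lambda^\circ$. Since $|G|\le R^d$, some label $\zeta$ occupies at least a fraction $R^{-d}$ of the sheets. By Lemma 3.1, a disc of the test for $\zeta$ has a lift $\varphi$ whose boundary carries the label $\zeta$.

By (3) and (5), $z'_j$ has no zero along $\varphi$, since its nonvanishing does not depend on the root of unity in (5). The function $\lambda_i(bz'/z'_j)\circ\varphi$ is thus holomorphic. It is within $\theta$ of $t$ on the boundary, and hence on the whole disc. It has a simple zero, so $bz'$ is not a $\rho_1$th power. □

Counting cannot detect a label that occupies very few sheets. For this we use a cohomological obstruction. Put $N=\deg\Xi$.

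**Lemma 3.4** (No approximate root on a component). *Let $H$ be one of the forms in Lemma 2.1(3), and let $\tau$ be small. Let $q$ be regular of degree $e$, and let $X$ be a nonempty union of components of $q^{-1}(O_\tau)$. There is no continuous function $g$ on the punctured cone over $X$, homogeneous of degree $eN/\rho_1$, such that*

$$|g^{\rho_1}-H(q)|\le\tau|q|^N.$$

*Proof.* For $\tau\geq0$, set

$$Z_\tau:=\{(u,t)\in\mathbb C^d\times\mathbb C:|u|=1,\ |t^{\rho_1}-H(u)|\le\tau\}/S^1,$$

where the circle acts with weights $1$ and $N/\rho_1$. This is a compact semialgebraic set with a projection $\pi$ to $\mathbb P$. Put $D_\tau=Z_\tau\setminus\pi^{-1}(O_\tau)$.

Both $Z_\tau$ and $D_\tau$ are sublevel sets of nonnegative continuous semialgebraic functions on $Z_1$. For $\tau$ near zero they deformation retract onto $Z_0$ and $D_0$, respectively. Thus

$$H^*(Z_\tau,D_\tau;\mathbb C)\longrightarrow H^*(Z_0,D_0;\mathbb C)$$

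is an isomorphism. By Hardt's triviality theorem [5, Section 9.3], this is a semialgebraic condition on the window and $\tau$. It is the only condition we impose.

Suppose that $g$ exists. The map $(q,g):X\to Z_\tau\setminus D_\tau$ is proper, because its composition with $\pi$ is the proper map $q:X\to O_\tau$. Pullback and extension by zero give a multiplicative map

$$J:H_c^*(Z_0\setminus D_0)\cong H_c^*(Z_\tau\setminus D_\tau)\longrightarrow H_c^*(X)\longrightarrow H^*(\mathbb P).$$

The variety $Z_0$ is the smooth connected cyclic cover branched along $H=0$, and $D_0$ is a divisor in it. Hence $H_c^{2k}(Z_0\setminus D_0)\cong H^{2k}(Z_0)$ is one-dimensional. The map $J$ is injective on this space. Indeed, take a top-degree class of integral one supported in a component of $O_\tau$ covered by $X$. Its pullback by $\pi$ is sent to a class whose integral is the positive number of sheets of $X$ over that component.

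The canonical bundle of $Z_0$ is $\pi^*\mathcal O(N-N/\rho_1-d)$. Since $N\ge2d$, there is a nonzero holomorphic $k$-form $\Omega$ on $Z_0$. Restriction preserves the Hodge filtration, and $F^kH^k(D_0)=0$ because $\dim D_0<k$ [10, Théorème 8.2.4]. Therefore $[\Omega]$ comes from a class $\xi\in H_c^k(Z_0\setminus D_0)$.

We have $\xi^2=0$ and $\xi\bar\xi\ne0$, since $\Omega\wedge\Omega=0$ and $\int\Omega\wedge\bar\Omega\ne0$. So $J(\xi)$ is a nonzero class in $H^k(\mathbb P^k)$ with square zero. No such class exists. □

**Lemma 3.5** (The linear estimate). *There are $\eta_0,C_0>0$, depending only on $d,R$, with the following property. Let $z,z'$ be regular and $2\le r\le R$. If $\Delta(z',z)\le\eta_0$ and $\Delta(A\sigma_rz',\sigma_rz)\le\varepsilon$, then $\Delta(Mz',z)\le C_0\varepsilon$ for an invertible diagonal $M$.*

*Proof.* We may assume $\varepsilon\le\eta_0$, since otherwise $M=I$ works. Then $\Delta(A,I)\le C\eta_0$. Scale $A$ to be near $I$, and absorb its diagonal into $z'$ using roots near one. Now $A=I+B$, where $B$ has zero diagonal, and both $\|B\|$ and $\Delta(z',z)$ are at most $C\eta_0$.

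Fix $j$, and write $w=z/z_j$ and $w'=z'/z'_j$. These are holomorphic near $X_j$. On $T$, the function $w_i'$ is near $w_i$, which has modulus one. Taking the nearby $r$th root gives, for $i\neq j$,

$$w_i'=w_i-\frac1r w_i^{1-r}\sum_nB_{in}w_n^r+\frac1r w_i\sum_nB_{jn}w_n^r+O(\varepsilon+\|B\|^2). \tag{6}$$

The fiber average of $w_i'$ is holomorphic near the closed polydisc. Its Fourier coefficient at $w_i^{1-r}$ therefore vanishes. Since $w_j=1$, equation (6) shows that this coefficient is $-B_{ij}/r+O(\varepsilon+\|B\|^2)$.

Hence $\|B\|\le C(\varepsilon+\|B\|^2)$, and $\|B\|\le C\varepsilon$ if $\eta_0$ is sufficiently small. By (6) and (2), $|w'-w|\le C\varepsilon$ on $X_j$. These sets cover $\mathbb P$. □

*Proof of Theorem 1.2.* Set $\gamma=0$ for windows that are not good. For a good window, choose a small $\tau<d^{-1/2}$ for which Lemma 3.4 holds for all the forms $H$. Then choose $\eta$, $\varepsilon'$, and $\varepsilon$ small, in that order.

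By Lemma 3.2, a monomial change of $z'$ gives $\Delta(\sigma z',\sigma z)\le\varepsilon'$. We still have $z'=V'\sigma_{\rho_1}q'$ with $V'$ invertible. A row $b$ of $V'^{-1}$ satisfies $bz'=g_0^{\rho_1}$ for a form $g_0$. By Lemma 3.3, after multiplying $z'$ by an element of $G$ and adjusting $b$ and $g_0$, we may assume that $|b-\mathbf e_iV_1^{-1}|\le\eta$.

Suppose that a nonscalar label $\zeta$ occurs over $O_\tau$, and let $X$ be the set carrying it. Put $g=\lambda^{-1/(\rho_0\rho_1)}g_0$, so that $g^{\rho_1}=b\widetilde z$. By (5) and the choice of $\eta$ and $\varepsilon'$,

$$|g^{\rho_1}-\mathbf e_iV_1^{-1}\zeta\,\Xi(q)|\le\tau|q|^N\qquad\text{over }X.$$

This contradicts Lemma 3.4. All labels are therefore scalar.

Since $T\subset q^{-1}(O_\tau)$, we obtain $\delta(z',z)\le C(\varepsilon')^{1/R}$ on $T$. The coordinate $z'_j$ has no zero on $X_j$, by (5). Applying (2) to $z'_n/z'_j-z_n/z_j$ gives $\Delta(z',z)\le\eta_0$. Lemma 3.5 completes the proof, with $\gamma$ the threshold for $\varepsilon$. □

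## 4. The separation bound

Theorem 1.2 loses a constant factor at each layer. We show that a long block of layers recovers more than it loses.

For regular maps $q,q'$, define

$$\operatorname{osc}(u):=\max\{\delta(q'(x),q'(y)):x,y\in q^{-1}(u)\},\qquad S:=\sup_{u\in\mathbb P}\operatorname{osc}(u).$$

Let $U_j\subset\mathbb P$ be the polydisc of radius $3$ in the $j$th standard chart, with coordinates $w$.

**Lemma 4.1** (Approximate descent). *There are $\eta_1,C>0$, depending only on $d$, such that $\Delta(q',q)\le\eta_1$ implies $\inf_{A\in GL_d}\Delta(Aq',q)\le CS$.*

*Proof.* Otherwise there are pairs with $\Delta(q_n',q_n)\to0$ whose infima $t_n>0$ satisfy $S_n=o(t_n)$. Multiplying $q_n'$ by matrices tending to $I$, we may assume that $\Delta(q_n',q_n)\le2t_n$.

On $U_j$, average $t_n^{-1}(w\circ q_n'-w\circ q_n)$ over the fibers of $q_n$. This gives uniformly bounded holomorphic vector fields, and each term of the average differs from the average by $o(1)$. By Montel's theorem, a subsequence converges locally uniformly on every $U_j$. By the chain rule, the limits agree on overlaps.

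They therefore form a holomorphic vector field on $\mathbb P$, which is induced by a matrix $B$. But then $\Delta((I-t_nB)q'_n,q_n)=o(t_n)$, contrary to the definition of $t_n$. □

Let $\omega$ be the Fubini–Study form, normalized by $\int\omega^k=1$. We shrink $\eta_1$ so that $w\circ q'$ is uniformly bounded on $q^{-1}(U_j)$ whenever $\Delta(q',q)\le\eta_1$.

**Lemma 4.2** (Expansion). *Let $F$ be a composition of layers $\sigma_rV$, with $r\ge2$ and each $V$ of condition number at most $\kappa$. Let $E$ be its degree, and let $\chi(u)$ be the least singular value of its differential on $\mathbb P$. If $\Delta(q',q)\le\eta_1$, then*

$$S\le C(d,\kappa)\,E^{-1/2}\sup_u\big(\chi(u)\operatorname{osc}(u)\big).$$

*Proof.* We may assume $S>0$. Consider the probability measure $\mu=E^{-k}F^*\omega^k$. If $\chi_1,\dots,\chi_k$ are the singular values of the differential, then

$$\int\frac1k\sum_i\chi_i^{-2}\,d\mu=E^{-k}\int\omega\wedge F^*\omega^{k-1}=E^{-1}.$$

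Jensen's inequality gives

$$\int\log\chi\,d\mu\ge\tfrac12\log(E/k). \tag{7}$$

For one layer, $\log(|\sigma_rVu|/|u|^r)$ varies by at most $r\log(\kappa\sqrt d)$. Summing a geometric series, $E^{-1}\log|F(u)|-\log|u|$ varies by at most $2\log(\kappa\sqrt d)$. Thus on $U_j$ we have $\mu=(dd^cg_j)^k$, with $g_j$ plurisubharmonic and $|g_j|\le C(d,\kappa)$.

The function

$$v_j(u):=\log\max_{x,y\in q^{-1}(u)}|w(q'(x))-w(q'(y))|-\log S$$

is plurisubharmonic on $U_j$ and differs from $\log(\operatorname{osc}/S)$ by at most $C(d)$. In particular, $v_j\le C$. The closed unit polydiscs cover $\mathbb P$ and share the same torus. The maximum principle in one of them shows that $\operatorname{osc}\ge S/C$ somewhere on that torus. So every $v_j$ is at least $-C$ somewhere on it.

By compactness of plurisubharmonic functions, the $L^1$ norm of $v_j$ on the polydisc of radius $2$ is at most $C(d)$. The Chern–Levine–Nirenberg inequality [11, Chapter III, §3] bounds $\int|v_j|(dd^cg_j)^k$ over the closed unit polydisc by a constant times this norm times $\|g_j\|_\infty^k$. Hence

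$$\int\log\operatorname{osc}\,d\mu\ge\log S-C(d,\kappa).$$

Adding (7) proves the lemma. □

To attach a window to the first few layers, extend $W$ by any invertible matrices $W_0,\dots,W_{2-s}$ and any degrees $r_0,\dots,r_{1-s}$ between $2$ and $R$. For $1\le\ell\le L-1$, set

$$\gamma_\ell:=\gamma(W_\ell,\dots,W_{\ell-s+1};\,r_\ell,\dots,r_{\ell-s}).$$

**Theorem 4.3** (Deterministic separation). *For $d,R\ge2$, $\kappa\ge1$, and $0<\alpha<1/2$, there is $c>0$ with the following property. Let $L\ge2$ and $2\le r_\ell\le R$, and let $W_1,\dots,W_L$ have condition number at most $\kappa$. For every extension as above and every $W'\in GL_d(\mathbb C)^L$,*

$$\Delta(p_W,p_{W'})\ge c\,\min\Big\{\operatorname{dist}_\alpha(W,W'),\ \min_{1\le\ell<L}E_\ell^\alpha\gamma_\ell\Big\}.$$

*Proof.* Put $\operatorname{err}_\ell:=\inf_A\Delta(Ah'_\ell,h_\ell)$. Precomposing both networks with $\sigma_{r_0}W_0\cdots W_{2-s}\sigma_{r_{1-s}}$ changes no distance and makes Theorem 1.2 applicable at every hidden layer. Hence there is $C_1=C_1(d,R,\kappa)\ge1$ such that, if $\operatorname{err}_\ell<\varepsilon\le\gamma_\ell$, a replacement at layer $\ell$ gives

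$$\Delta(z'_\ell,z_\ell),\quad\Delta(h'_\ell,h_\ell),\quad\operatorname{err}_{\ell-1}\ <\ C_1\varepsilon. \tag{8}$$

For the last quantity, use the matrix $W_\ell^{-1}W'_\ell$. Since $h'_{\ell-1}$ is surjective, we also always have

$$\Delta(W'_\ell,W_\ell)\le\Delta(z'_\ell,z_\ell)+\kappa^2\Delta(h'_{\ell-1},h_{\ell-1}). \tag{9}$$

Fix $t\le\ell$. Suppose that $\operatorname{err}_\ell<\varepsilon$ and that $C_1^t\varepsilon\le\gamma_i$ for the hidden layers $i$ with $\ell-t\le i\le\ell$. Apply (8) successively at these layers. Write

$$q=h_{\ell-t},\qquad q'=h'_{\ell-t},\qquad h_\ell=Fq,\qquad h'_\ell=F'q'.$$

Below, $C_t$ denotes constants depending only on $d,R,\kappa,t$, and $\varepsilon$ is at most a sufficiently small constant $\varepsilon_t$ of the same kind. We have $\Delta(q',q)\le C_t\varepsilon$. By (9), $F'$ is within $C_t\varepsilon$ of $F$ in $C^1(\mathbb P)$, and both maps have second derivatives bounded by $C_t$.

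Let $x,y\in q^{-1}(u)$. The points $a=q'(x)$ and $b=q'(y)$ are within $C_t\varepsilon$ of $u$. Their images under $F'$ are within $C_1\varepsilon$ of $F(u)$. Taylor's formula gives

$$2C_1\varepsilon\ge\delta(F'(a),F'(b))\ge\chi(u)\,\delta(a,b)-C_t\varepsilon^2.$$

Thus $\chi\operatorname{osc}\le3C_1\varepsilon$. Lemmas 4.1 and 4.2 now yield

$$\operatorname{err}_{\ell-t}<C_*\,(r_{\ell-t+1}\cdots r_\ell)^{-1/2}\,\varepsilon, \tag{10}$$

where $C_*$ does not depend on $t$.

Choose $t$ with $C_*\le2^{t(1/2-\alpha)}$. The factor multiplying $\varepsilon$ in (10) is then at most $(r_{\ell-t+1}\cdots r_\ell)^{-\alpha}$.

Now suppose that
$$\Delta(p_W,p_{W'})<\varepsilon\le c\min_\ell E_\ell^\alpha\gamma_\ell.$$
Then $\operatorname{err}_{L-1}<\kappa^2\varepsilon$, and $\varepsilon\le cR^\alpha$. Apply (10) block by block, and apply (8) inside each block and in the final incomplete block. We obtain

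$$\operatorname{err}_\ell<C_2\,\varepsilon E_\ell^{-\alpha}\qquad(1\le\ell<L),$$

with $C_2$ independent of $L$. For sufficiently small $c$, the assumption on $\varepsilon$ supplies every smallness condition needed in this induction.

Make the replacements (8) at all hidden layers. Then (9) gives $\operatorname{dist}_\alpha(W,W')\le C_3\varepsilon$, with $C_3$ independent of $L$. Let $\varepsilon$ decrease to $\Delta(p_W,p_{W'})$, and take $c\le C_3^{-1}$. □

*Proof of Theorem 1.1.* The condition number is bounded on the support of $\nu$. Let $Y$ be $U(d)^s$, or the space of $s$-tuples of real or complex matrices, according to $\nu$. Extend $\gamma$ by zero at singular matrices. Each of these spaces is Zariski dense in the complex matrix tuples, so $\gamma>0$ almost everywhere on $Y$.

Fix the degrees of the window. Since $\gamma$ is semialgebraic, it satisfies a relation $\sum_jQ_j\gamma^j=0$ on $Y$, where the $Q_j$ are real polynomials, not all zero on $Y$. Let $Q$ be the first coefficient that is not zero on $Y$. Wherever $0<\gamma\le1$ on the support of $\nu^s$, the relation gives $|Q|\le C\gamma$.

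On compact sets, the sublevel set $\{|Q|\le t\}$ of a nonzero analytic function on a connected manifold has volume $O(t^b)$ for some $b>0$. There are finitely many choices of degrees. Hence $\Pr(\gamma\le t)\le Ct^b$, with common constants $C,b>0$.

Draw the extension matrices independently from $\nu$. Then

$$\Pr\Big(\min_\ell E_\ell^\alpha\gamma_\ell\le t\Big)\le Ct^b\sum_{j\ge1}2^{-\alpha bj}.$$

Choose $t>0$, independently of $L$, so that the right-hand side is at most $\beta$. Apply Theorem 4.3. The resulting inequality involves only $W$, so the auxiliary matrices may be discarded. □

**Remark 4.4.** Genericity enters only through Theorem 1.2. If every hidden preactivation of $W'$ is already within $\eta_0$ of that of $W$, up to a monomial matrix, then Lemma 3.5 replaces that theorem. For such competitors, the bound of Theorem 1.1 holds for every $W$ with condition numbers at most $\kappa$, with $c=c(d,R,\kappa,\alpha)$.

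## 5. Invisible layers and limitations

*Proof of Theorem 1.3.* In this proof $C$ depends only on $d$ and $R$. Let $B\subset\mathbb P$ be the polydisc $|u_j/u_1|\le1/(2d)$, $j\geq2$, with the maximum metric in these coordinates. Let $K$ be the ball of real matrices of radius $\tau^2$ about

$$u\longmapsto(u_1+\dots+u_d,\ \tau u_2,\dots,\tau u_d).$$

For sufficiently small $\tau>0$, every $V\in K$ is invertible, has norm at most $C$, and satisfies the following.

1. If $u\in B$, or if $u\neq0$ has nonnegative real entries, then $Vu\in B$ and $|Vu|\ge|u|/C$.
2. The map $V$ is $C\tau$-Lipschitz on $B$.
3. If $Vu\notin B$, then $|Vu|\le C\tau|u|$.

Each $\sigma_r$ preserves $B$ and is $1$-Lipschitz there.

Put $n=\lceil L/2\rceil$, and call $x\neq0$ *visible* if $z_2(x)\in B$. By (1), $x$ is visible whenever $z_1(x)\in B$. If $r_1$ is even, every nonzero real $x$ is visible. Let $x_0=(1,0,\dots,0)$, and let $y$ be the real vector $z_n(x_0)$, scaled so that $y_1=1$. For visible $x$, property (2) shows that $z_n(x)$ is proportional to a vector $y+v\in B$ with

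$$v_1=0,\qquad |v|\le(C\tau)^{n-2}.$$

Write $p_W=Fz_n$ and $p_{W'}=F'z_n$. Over $B$, each map $V\sigma_r$ contracts the chart coordinates. It sends the first coordinate $u_1$ to $u_1^r\phi$, where $\phi$ depends only on the chart coordinates and $\log\phi$ is bounded by $C$ and $C$-Lipschitz. Consequently,

$$|F(y+v)-F(y)|\le CE_n|v|\,|F(y)|$$

when $E_n|v|$ is sufficiently small, and the same holds for $F'$.

Choose a multiple $Q$ of an orthogonal matrix with $QF'(y)=F(y)$. Then $\|Q\|\le C^{E_n}$. Since $E_n\le R^L$ and $n-2\ge L/4$, a choice of $\tau$ depending only on $d,R$ gives

$$|Qp_{W'}(x)-p_W(x)|\le2^{-L}|p_W(x)|\qquad\text{for every visible }x.$$

This proves the assertion about real inputs.

If a unit vector $x$ is not visible, then $|z_1(x)|\le C\tau$ by (3). Hence $|p_W(x)|$ and $|Qp_{W'}(x)|$ are at most $(C\tau)^{E_1}$. On the other hand, (1) gives $|p_W(x_0)|\ge C^{-E_1}$. Since $E_1\ge L$, decreasing $\tau$ proves the assertion about the complex sphere. □

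These networks are far apart modulo multihomogeneity. Absorb $Q$ into $W'_L$, and draw $W_{L-1}$ and $W'_{L-1}$ independently and uniformly from $K$. A double coset of the monomial group has dimension at most $2d-1<d^2$. The distance from $W_{L-1}$ to the double coset of $W'_{L-1}$ is therefore almost surely positive, and its law does not depend on $L$. So Theorem 1.1 becomes false for either error in Theorem 1.3, even without the factors $E_\ell^\alpha$.

The window in Theorem 1.2 cannot be omitted either.

**Example 5.1** (Inconsistent roots). Let $d=2$ and $r\ge2$, and let $\zeta\ne1$ be an $r$th root of unity. For $\tau>0$, consider

$$z=(x_1^2+\tau x_2^2,\ x_1x_2),\qquad z'=(x_1^2+\zeta\tau x_2^2,\ x_1x_2).$$

Both are quadratic networks with one hidden layer and invertible weights. In the coordinate $t=x_1/x_2$, they are $w=t+\tau/t$ and $w'=t+\zeta\tau/t$. We have $|w'-w|\le2\sqrt\tau$ when $|t|\ge\sqrt\tau$, and $|w'-\zeta w|\le2\sqrt\tau$ otherwise. Hence

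$$\Delta(\sigma_rz',\sigma_rz)=O(\sqrt\tau).$$

As $\tau\to0$, the values of $w$ at $t=1$ and $t=\tau$ both tend to $1$, while those of $w'$ tend to $1$ and $\zeta$. So $\inf_M\Delta(Mz',z)$, over monomial $M$, stays bounded away from zero. This is the change of label that Lemmas 3.3 and 3.4 exclude.

Finally, the sensitivity to a layer is at most exponential in its distance from the output. If the matrices of $W$ have condition number at most $\kappa$, then replacing them one at a time gives

$$\Delta(p_W,p_{W'})\le\sum_{\ell=1}^LC(d,R,\kappa)^{L-\ell}\,\Delta(W_\ell,W'_\ell).$$

Theorem 1.1 is a converse to this inequality, with a smaller base.

## 6. Conclusion

Exact identifiability [1] gives no information about errors as the depth grows. For the random equi-width networks of Theorem 1.1, it improves to a global Lipschitz estimate in the metric $\Delta$. The constants are independent of the depth, and the estimate gains an exponential factor toward the input. Theorem 1.3 shows that the same improvement is false in general for real inputs and for absolute error.

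We have not determined the best exponent $\alpha$ or the dependence of the constants on the width. The proof also assumes bounded condition numbers, so it does not cover Gaussian weights.

## References

1. *Global identifiability of constant-width deep polynomial networks*, manuscript.
2. Lars Ahlfors, *Zur Theorie der Überlagerungsflächen*, Acta Mathematica **65** (1935), 157–194.
3. Julius Berner, Dennis Elbrächter, and Philipp Grohs, *How degenerate is the parametrization of neural networks with the ReLU activation function?*, 2019, arXiv:1905.09803.
4. Aditya Bhaskara, Moses Charikar, and Aravindan Vijayaraghavan, *Uniqueness of tensor decompositions with applications to polynomial identifiability*, Conference on Learning Theory, 2014.
5. Jacek Bochnak, Michel Coste, and Marie-Françoise Roy, *Real algebraic geometry*, Springer-Verlag, 1998.
6. Jean-Yves Briend and Julien Duval, *Exposants de Liapounoff et distribution des points périodiques d'un endomorphisme de $\mathbb{CP}^k$*, Acta Mathematica **182** (1999), 143–157.
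7. Jean-Yves Briend and Julien Duval, *Deux caractérisations de la mesure d'équilibre d'un endomorphisme de $\mathbb P^k(\mathbb C)$*, Publications Mathématiques de l'IHÉS **93** (2001), 145–159.
8. Xiaotian Chang and Yacoub Hendi, *Linear independence of polynomial compositions with bounded input degree*, 2026, arXiv:2610.20825.
9. Isabel Dahlgren, Giovanni Luca Marchetti, and Kathlén Kohn, *Polynomial residual networks are generically identifiable*, 2026, arXiv:2610.33738.
10. Pierre Deligne, *Théorie de Hodge III*, Publications Mathématiques de l'IHÉS **44** (1974), 5–77.
11. Jean-Pierre Demailly, *Complex analytic and differential geometry*, online book, 2012.
12. Bella Finkel, Jose Israel Rodriguez, Chenxi Wu, and Thomas Yahl, *Activation degree thresholds and expressiveness of polynomial neural networks*, Algebraic Statistics **16** (2025), no. 2, 113–130.
13. Philipp Grohs and Matěj Trödler, *Full rank and stable sampling of tanh networks*, 2026, arXiv:2611.25867.
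14. Joe Kileel, Matthew Trager, and Joan Bruna, *On the expressive power of deep polynomial neural networks*, Advances in Neural Information Processing Systems, vol. 32, 2019.
15. Kathlén Kohn, Giovanni Luca Marchetti, Alex Massarenti, and Massimiliano Mella, *Linear independence of polynomial compositions and identifiability of deep neural networks*, 2026, arXiv:2608.27113.
16. François Malgouyres and Joseph Landsberg, *Multilinear compressive sensing and an application to convolutional linear networks*, SIAM Journal on Mathematics of Data Science **1** (2019).
17. Philipp Petersen, Mones Raslan, and Felix Voigtlaender, *Topological properties of the set of functions generated by neural networks of fixed size*, 2018, arXiv:1806.08459.
18. Konstantin Usevich, Ricardo Borsoi, Clara Dérand, and Marianne Clausel, *Identifiability of deep polynomial neural networks*, Advances in Neural Information Processing Systems, vol. 38, 2025, arXiv:2506.17093.
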